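# Prescribing the limit of the Bregman proximal point method on compact sets of initial iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Hilbert space, the limit of the proximal point method is a nonexpansive function of the initial iterate. We study what remains of this relation for Bregman distances. We work in spaces $X\times\ell^p$, with a regularizing function that is separable on the second factor and not quadratic near its origin, under standard regularity assumptions. The main example is $\frac1p\|\cdot\|^p$ on $\ell^p$, $p\ne2$. Let $S\subset X$ be a bounded closed convex set whose image under the derivative of the regularizing function is convex. Let $K$ be a compact set, disjoint from $S$, of initial iterates whose first components lie in $S$. We prove that a map $K\to S$ is the strong limit of the method, for some maximal monotone operator with zero set $S$, if and only if it is continuous and satisfies a strict Fejér inequality. For $X=\mathbb R$ we also characterize the weak limits. They can be discontinuous, and the initial iterates giving strong convergence can form any $G_\delta$ subset of $K$. Least squares problems for countable systems of linear inequalities already realize all these limits.

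## 1 Introduction

Minimization problems, variational inequalities and equilibrium problems can be posed as the search for a zero of a maximal monotone operator. The proximal point method [9] is the model for many algorithms that carry out this search. When there are many zeroes, the method also selects one of them. We study this selection outside the Hilbertian setting.

Let $B$ be a reflexive real Banach space and $T:B\to\mathcal P(B^*)$ a maximal monotone operator. Given a convex differentiable function $f$ and parameters $\lambda_k>0$, the method passes from $x^k$ to the solution $x^{k+1}$ of

$$0\in T(x^{k+1})+\lambda_k[f'(x^{k+1})-f'(x^k)].\tag{1}$$

Its basic property is the Fejér inequality: for every zero $z$ of $T$, the Bregman distance $D_f(z,x^k)$ does not increase (see [1]). Under standard assumptions, the iterates converge weakly to a zero if $f'$ is weakly sequentially continuous [3]. This is the case for $f=\frac1p\|\cdot\|^p$ on $\ell^p$.

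For $f=\frac12\|\cdot\|^2$ on a Hilbert space, each step is also nonexpansive. The weak limit is then a nonexpansive function of $x^0$. The initial iterates giving strong convergence form a closed set, which need not be the whole space [5].

Gárciga Otero and Svaiter [4] identified the relation between the weak limit and the initial iterate as a key question in nonhilbertian spaces. They settled it for a hybrid method, extending [10], which converges strongly to the Bregman projection of $x^0$ onto the solution set. Much less is known for (1) itself. The related mirror descent method selects the Bregman projection when it solves a finite linear system [6]. It can fail to converge for functions $f$ defined on a square [2]. Vansover-Hager, Schliserman, Schlisselberg and Koren [12] recently showed that its iterates can be exponentially sensitive to the initialization. These results leave open the following questions.

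1.) Which maps from initial iterates to solutions are limits of (1)?

2.) Must the weak limit depend continuously on the initial iterate?

3.) Which sets of initial iterates can be those giving strong convergence?

We answer them on compact sets of initial iterates in $B=X\times\ell^p$, for bounded solution sets $S\subset X$ and functions $f$ satisfying A1–A3 below. The main result, Theorem 4.1, says that (1) can be made to follow any sequence of continuous maps that satisfies strict Fejér inequalities and a geometric side condition. The operator is the gradient of a function

$$g(x)=\tfrac12\sum_{i=1}^\infty\big(\langle b_i,x\rangle-\beta_i\big)_+^2,\qquad \sum_i\big(\|b_i\|+|\beta_i|\big)^2<\infty.\tag{2}$$

Such a function is convex and has a Lipschitz gradient. Our $g$ depends on the sequence $\{\lambda_k\}$, which is arbitrary subject to $\sum1/\lambda_k=\infty$.

Suppose that $f'(S)$ is convex and that the initial iterates lie in $S\times(\ell^p\setminus\{0\})$. Then continuity and a strict Fejér inequality are the only restrictions on strong limits (Theorem 4.2). For $X=\mathbb R$, weak limits are characterized in the same way, with semicontinuity in place of continuity (Theorem 4.5).

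For example, take $f=\frac1p\|\cdot\|^p$ on $\ell^p$ with $p\neq2$. Take the solution set $[0,e_1]$ and the initial iterates $te_2$, $t\in I$, where $I$ is a compact interval far enough to the right of $0$. The hybrid method converges to $0$ from all these points. For (1), a suitable choice of $g$ gives any one of the following.

- The strong limit is $R(t)e_1$, for any prescribed continuous $R:I\to[0,1]$.
- The weak limit is $R(t)e_1$, for any prescribed upper semicontinuous $R:I\to[0,1]$.
- The convergence is weak for all $t$, and strong exactly for irrational $t$.

The proof treats coordinates of $\ell^p$ as the registers of an analog computer, whose instructions are Bregman projections onto half-spaces. The initial iterate is read into very small registers, and the desired limit is computed at that scale. The result is then amplified with negligible loss of Bregman distance. Amplification is the only step that uses a nonquadratic $f$.

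Replacing a continuous motion by many short projections is a device of Hundal [7] and of Kopecká and Paszkiewicz [8]. Building a dynamics out of energy-preserving gates is in the spirit of Tao [11].

## 2 Preliminaries

From now on $X\neq\{0\}$ is a separable reflexive real Banach space, $1<p<\infty$, $1/p+1/q=1$, and $B=X\times\ell^p$. We write $x=(a,u)$ and identify $X$ with $X\times\{0\}$. We fix $\lambda_k>0$ with $\sum1/\lambda_k=\infty$, and

$$f(a,u)=h(a)+\sum_j\varphi(u_j),$$

where $h$ is convex, and $\varphi$ is even and convex with $\varphi(0)=0$. Our assumptions are the following.

**A1:** $f$ is finite and differentiable, $f':B\to B^*$ is bijective, and $f'$ and $G=(f')^{-1}$ are uniformly continuous on bounded sets.

**A2:** On $(0,\infty)$, $\varphi$ is of class $C^3$ and $\varphi''>0$.

**A3:** $\varphi''$ is not constant on any interval $(0,t)$.

For $h$ one can take $\frac1s\|\cdot\|^s$, $s>1$, on a uniformly convex and uniformly smooth space. For $\varphi$ one can take $|t|^p/p$ if $p\ne2$, or $t^2/2+\epsilon t^4$ with any $\epsilon>0$ if $p=2$. The space $\ell^p$ itself is covered by splitting its coordinates into two groups, the second one infinite.

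The Bregman distance is

$$D_f(z,x)=f(z)+f^*(f'(x))-\langle f'(x),z\rangle .$$

By A1, $f$ and $f^*$ are bounded on bounded sets, hence supercoercive, and $G=(f^*)'$. Thus $x$ stays bounded when $z$ and $D_f(z,x)$ do. For $x$ in a bounded set and $0<t\le1$, Fenchel's inequality gives $D_f(z,x)\ge t(\|z-x\|-\omega(t))$, where $\omega$ is a modulus of continuity of $G$ on a suitable ball. So, on bounded sets, $D_f(z,x)$ is small if and only if $\|z-x\|$ is small.

The *energy* of a number $t$ is $\mathcal E(t)=t\varphi'(t)-\varphi(t)=\varphi^*(\varphi'(t))$. This function is an increasing bijection of $[0,\infty)$. With $e(u)=\sum_j\mathcal E(u_j)$ we have

$$D_f(z,(a,u))=D_h(z,a)+e(u)\qquad(z\in X).$$

For a bounded set $C\subset X$ with support function $\sigma_C$, put

$$\Delta_C(a,a')=\sup_{z\in C}\,[D_h(z,a')-D_h(z,a)]=h^*(h'(a'))-h^*(h'(a))+\sigma_C\big(h'(a)-h'(a')\big).$$

The *dual segment* $[x,x']_*$ is the image under $G$ of the segment $[f'(x),f'(x')]$.

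If $T$ has a zero, then (1) has a unique solution [4, Lemma 2.1]. With $v^k=\lambda_k[f'(x^k)-f'(x^{k+1})]$, the three-point equality reads

$$D_f(z,x^k)-D_f(z,x^{k+1})=D_f(x^{k+1},x^k)+\lambda_k^{-1}\langle v^k,x^{k+1}-z\rangle.\tag{3}$$

The right side is nonnegative when $z$ is a zero. For two sequences generated by (1), monotonicity gives

$$D_f(\tilde x^{k+1},x^{k+1})\le\|f'(x^k)-f'(\tilde x^k)\|\,\|x^{k+1}-\tilde x^{k+1}\|.$$

Hence each iterate depends continuously on $x^0$. If the sequences belong to gradients $g'$ and $\tilde g'$ with a common zero, one adds $\lambda_k^{-1}\|(g'-\tilde g')(x^{k+1})\|$ to the first factor. Hence each iterate is also stable, uniformly for bounded $x^0$, under perturbations of $g'$ that are small on bounded sets and keep a fixed zero.

Let $\psi=\langle b,\cdot\rangle-\beta$ with $b\ne0$, and put $\|\psi\|=\|b\|+|\beta|$. The function $t\mapsto\psi(G(f'(x)-tb))$ decreases strictly to $-\infty$. Let $\tau_\psi(x)$ be the least $t\ge0$ at which it is nonpositive. Then

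$$\Pi_\psi x=G(f'(x)-\tau_\psi(x)b)$$

is the Bregman projection onto $\{\psi\le0\}$. Both $\tau_\psi(x)$ and $\Pi_\psi x$ are continuous in $(x,\psi)$.

Fix a nonempty compact set $K\subset B$, a nonempty bounded closed convex set $S\subset X$, and $z_0\in S$. Closeness of maps on $K$ always means uniform closeness. A *system* is a finite family $\Psi$ of nonconstant continuous affine functions, all negative at $z_0$. Its iterates are those of (1) with $T$ the gradient of $\frac12\sum_{\psi\in\Psi}\psi_+^2$. A point is *feasible* if all $\psi\in\Psi$ are nonpositive there.

**Lemma 2.1.** *The iterates of a system $\Psi=\{\psi_i\}$ starting from $\xi\in K$ converge strongly, uniformly on $K$, to a feasible point $\Lambda_\Psi(\xi)$. This point is jointly continuous in $\xi$ and the $\psi_i$. If $b_i$ is the linear part of $\psi_i$, then*

$$f'(\Lambda_\Psi(\xi))=f'(\xi)-\sum_i\nu_ib_i,\qquad \nu_i\ge0,\qquad\sum_i\nu_i|\psi_i(z_0)|\le D_f(z_0,\xi).\tag{4}$$

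*Proof.* We have $f'(x^k)=f'(\xi)-\sum_i\nu_i^kb_i$, where $\nu_i^k=\sum_{l<k}\lambda_l^{-1}\psi_i(x^{l+1})_+$. By (3) with $z=z_0$, the nondecreasing sequences $\nu_i^k$ obey the bound in (4). So the iterates converge. The limit is feasible because $\sum1/\lambda_l=\infty$.

Take $z$ on the segment from $z_0$ to $\Lambda_\Psi(\xi)$, close to the latter point, with all $\psi_i(z)<0$. Take $k$ with $D_f(z,x^k)$ small. Both properties survive small changes of $\xi$ and the $\psi_i$, and by (3) the perturbed limit is then close to $z$. This proves continuity. Dini's theorem, applied to $D_f(\Lambda_\Psi(\xi),x^k(\xi))$, gives uniformity. ∎

We call $\Lambda_\Psi$ the *limit map*. The lemma has the following consequence.

**(P)** Let $\Psi,\Psi'$ be systems and $\theta>0$. There is $k_0$ such that, for all small $\epsilon>0$, the $k_0$-th iterate of $\Psi\cup\epsilon\Psi'$ is within $\theta$ of $\Lambda_\Psi$ on $K$. Afterwards, its Bregman distance from any point feasible for both systems does not increase.

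Next we show how to make the method perform prescribed projections. Call two affine functions *concordant* if at least one of them does not depend on $a$, and their coefficients at each coordinate $u_j$ have a nonnegative product. If $b$ is the linear part of one of them, the other is then nonincreasing along every curve $t\mapsto G(y-tb)$. The *track* of $\psi=\langle b,\cdot\rangle-\beta$ from a compact set $M$ is the compact set

$$\{G(f'(x)-tb):x\in M,\ t\ge0\}\cap\{\psi\ge0\}.$$

**Lemma 2.2.** *Let $\Psi$ and $\{\psi^1,\dots,\psi^N\}$ be systems. Put $\Lambda_0=\Lambda_\Psi$ and $\Lambda_n=\Pi_{\psi^n}\circ\Lambda_{n-1}$. Suppose that, for each $n$, every function in $\Psi\cup\{\psi^1,\dots,\psi^{n-1}\}$ is either concordant with $\psi^n$ or negative on the track of $\psi^n$ from $\Lambda_{n-1}(K)$. Then there are arbitrarily small weights $\epsilon_n>0$ for which the limit map of $\Psi\cup\{\epsilon_n\psi^n\}_n$ is arbitrarily close to $\Lambda_N$.*

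*Proof.* By compactness, the hypothesis and the map $\Lambda_N$ are stable under small changes of $\Lambda_0$. So it suffices to treat one function $\psi$, with linear part $b$. Let $\xi_n\to\xi$, $\epsilon_n\to0$ and $z=\Lambda_\Psi(\xi)$. We must show that the limit for $\Psi\cup\{\epsilon_n\psi\}$ from $\xi_n$ tends to $\Pi_\psi z$. If $\psi(z)\le0$, this follows from (P).

Let $\psi(z)>0$. Choose $k$, and then $n$, so large that the $k$-th iterate $\tilde x^k$ of the enlarged system is close to $z$. Continue from $\tilde x^k$ using only $\epsilon_n\psi$ and those $\psi_i\in\Psi$ that are concordant with $\psi$. The resulting points satisfy $f'(\tilde x^l)=\bar y^l-t_lb$, where $t_k=0$,

$$t_{l+1}=t_l+\lambda_l^{-1}\epsilon_n^2\psi(\tilde x^{l+1})_+,\qquad \bar y^{l+1}=\bar y^l-\lambda_l^{-1}\sum_i\psi_i(\tilde x^{l+1})_+\,b_i .$$

Put $\bar x^l=G(\bar y^l)$. Concordance gives $\psi_i(\bar x^l)\ge\psi_i(\tilde x^l)$. Since $\psi_i(z)\le0$, we obtain

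$$\langle\bar y^l-\bar y^{l+1},\bar x^{l+1}-z\rangle=\lambda_l^{-1}\sum_i\psi_i(\tilde x^{l+1})_+\big[\psi_i(\bar x^{l+1})-\psi_i(z)\big]\ge0 .$$

By the three-point equality, $D_f(z,\bar x^l)$ is nonincreasing. So all $\bar x^l$ are close to $z$.

If $t_l>t_{l-1}$, then $\psi(\tilde x^l)>0$, which means $t_l<\tau_\psi(\bar x^l)$. Hence all $\tilde x^l$ are close to the arc $[z,\Pi_\psi z]_*$. The omitted functions are negative near this arc, so the $\tilde x^l$ are the true iterates. Their limit satisfies $\psi\le0$, and the only point of the arc with $\psi\le0$ is $\Pi_\psi z$. ∎

The last lemma of this section describes two ways of exchanging energy with a coordinate $m$ of $u$. Let $\psi=\langle b,\cdot\rangle-\beta$ be nonconstant and independent of $m$. For a point $x$ whose coordinate $m$ equals $m_0\ge0$, put $x(t)=G(f'(x)-tb)$ and

$$V(t)=\int_0^t\psi(x(s))\,ds=f^*(f'(x))-f^*(f'(x)-tb)-\beta t.\tag{5}$$

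**Lemma 2.3.** *Apply to $x$ the successive projections for $\psi-\mu_im$, where $\mu_1>\dots>\mu_N$, and let the mesh of this sequence tend to zero.*

*a) (Charge.) Let $\mu_N=\mu\ge0$ be fixed and $\mu_1\to\infty$. The result tends to $x(t)$ with $m_0$ replaced by $\bar m$. Here $t,\bar m\ge0$ are determined by $\mathcal E(\bar m)=\mathcal E(m_0)+V(t)$ and $\psi(x(t))\le\mu\bar m$, with equality if $t>0$.*

*b) (Discharge.) Let $\psi(x)\le0$. Let $\mu_1<\mu_0=0$, with $\mu_0$ counted in the mesh, and let $\mu_N\to-\infty$. The result tends to $x(t)$ with $m_0$ replaced by $0$, where $t\ge0$ is determined by $V(t)=-\mathcal E(m_0)$. If $m_0>0$, the intermediate values of $m$ are positive.*

*The convergence is uniform on compact sets of admissible points $x$.*

*Proof.* Since $\psi(x(t))$ decreases strictly to $-\infty$, the stated conditions have unique solutions. The $i$-th projection gives $x(t_i)$ with coordinate $m_i$, where $t_i\ge t_{i-1}$ and

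$$\varphi'(m_i)-\varphi'(m_{i-1})=\mu_i(t_i-t_{i-1}),\qquad\psi(x(t_i))\le\mu_im_i.$$

The last inequality is an equality if $t_i>t_{i-1}$.

Consider the loss $L=V(t)-\mathcal E(m)+\mathcal E(m_0)$. Along the $i$-th dual segment, $dL/dt=\psi-\mu_im$. This derivative lies between $0$ and $(\mu_{i-1}-\mu_i)m_{i-1}$, except for $i=1$ in a). In particular $L\ge0$.

In a) we have $m_i\ge0$, so $t_N\le\tau_\psi(x)$, and $L\ge0$ bounds the $m_i$. A nontrivial first step contributes at most $\psi(x)t_1\le\psi(x)\varphi'(\psi(x)/\mu_1)/\mu_1$ to $L$. Once a step is nontrivial, so are all later ones. Hence $\psi(x(t_N))=\mu m_N$ if $t_N>0$.

In b), a nontrivial step has $\mu_im_i=\psi(x(t_i))<0$. So $0\le m_i\le m_0$, with $m_i>0$ if $m_0>0$. Then $L\ge0$ bounds $t_N$, and $m_N\le|\psi(x(t_N))|/|\mu_N|\to0$.

In both cases $L\to0$ uniformly. Compactness and uniqueness finish the proof. ∎

## 3 The construction

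Fix a bounded open convex set $\Omega$ with $S\subset\Omega\subset X$. Every affine function below depends on only finitely many odd coordinates of $u$. An odd coordinate is *fresh* if no function chosen so far depends on it. The method does not change a fresh coordinate. By compactness of $K$, we can choose one whose value is as small as we please.

Select a finite set of odd coordinates, called *registers*. Write points as $(a,w,d)$, where $w$ lists the registers and $d$ the remaining coordinates of $u$. A system $\Psi$ with limit map $(a(\xi),w(\xi),d(\xi))$ is a *state* if the following conditions hold.

**S1:** $a(\xi)\in\Omega$ and all registers are positive, for every $\xi\in K$.

**S2:** $\sup_{z\in\Omega}\psi(z,0,0)<0$ for every $\psi\in\Psi$.

**S3:** Every $\psi\in\Psi$ either depends only on $d$ or satisfies $\sup_{z\in\Omega,\,\xi\in K}\psi(z,0,d(\xi))<0$.

A state is *clean* if no function has a positive coefficient at a register. The *residue* is $\sup_K\|d(\xi)\|$. An *$\epsilon$-extension* adds finitely many functions with $\sum\|\psi\|^2<\epsilon$, and may have a different set of registers.

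Conditions S1 and S3 are stable under small changes of the limit map. In a clean state, the functions that do not depend only on $d$ are negative whenever $a\in\Omega$, $w\ge0$ and $d=d(\xi)$. Thus they do not obstruct further motion.

**Lemma 3.1.** *Let $m$ be a register of a state. Suppose that no function has both a negative coefficient at $m$ and a positive coefficient at some register. For every $\epsilon>0$, some $\epsilon$-extension is a state in which $m$ is replaced by a fresh register. The values of $(a,w)$ change by less than $\epsilon$, the residue grows by less than $\epsilon$, and the added functions have no positive coefficient at the registers of the new state. The same holds with $m$ dropped instead of replaced.*

*Proof.* Use Lemma 2.3(a) with $\psi=m$ and $\mu=0$ to charge a fresh coordinate $m'$. If $m'$ started at $0$, suitable projections for $m-\mu_im'$ would transfer the value of $m$ to $m'$ almost exactly. By continuity, the same is true for the functions $m-\mu_im'-\gamma$, followed by $m-\gamma/2$. Here we first choose $\gamma>0$ small. We then choose $m'$ with a small initial value, less than $\gamma/(2\mu_1)$ in modulus. On all the tracks $m>0$.

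These functions are concordant with each other, and with the old functions whose coefficient at $m$ is nonnegative. The remaining old functions have no positive coefficient at a register, so by S3 they are negative on the tracks. Hence Lemma 2.2 applies.

Now regard $m$ as part of $d$. Its value is arbitrarily small, so the old functions still satisfy S3. The new ones satisfy S2, and they satisfy S3 because $m\le\gamma/2$ in the limit. To drop $m$, use only the function $m-\gamma$. ∎

A *configuration* is a continuous map $(a,w):K\to\Omega\times(0,\infty)^n$. It is *attainable* from a clean state if, for every $\epsilon>0$, there is a clean $\epsilon$-extension whose components $(a,w)$ are within $\epsilon$ of it and whose residue has grown by less than $\epsilon$. A configuration that is a uniform limit of attainable ones is attainable.

**Lemma 3.2.** *The following operations preserve attainability. In b) and c), $\psi$ is a nonconstant affine function of $a$ and the registers, with $\psi\le0$ on $\Omega\times\{0\}$.*

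*a) Dropping a register.*

*b) Applying $\Pi_\psi$, possibly with one new register that starts at $0$. It is required that the $X$-components of the dual segments traversed lie in $\Omega$, and that all registers end positive.*

*c) Charging a new register when $\psi>0$ on the configuration, or discharging and dropping a register when $\psi\le0$ on it. It is required that the curves $x([0,t])$ of Lemma 2.3 keep $a$ in $\Omega$ and the other registers positive.*

*Proof.* Item a) follows from Lemma 3.1.

For b), take a clean state that approximates the configuration, and a small $\gamma>0$. Use a fresh coordinate as the new register. The old functions depending only on $d$ are concordant with $\psi-\gamma$. The others are negative on its track, because coordinates are monotone along dual segments. Lemma 2.2 gives a state close to the desired one, in which only $\psi-\gamma$ can have positive coefficients at registers. Replace those registers one at a time by Lemma 3.1. The result is clean.

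Item c) follows from a), b) and Lemma 2.3 by passing to the limit. ∎

From here on we describe registers by their energies. By (5), charges and discharges conserve the total energy when $\psi$ is a linear function of the registers. We shall use three simple operations.

- *Splitting.* A charge with $\psi=w_1$ and $\mu>0$ divides the energy of $w_1$ between two registers whose values have ratio $\mu$. For $\mu=1$ it halves the energy.
- *Merging.* A discharge of $w_1$ with $\psi=-w_2$ adds the energy of $w_1$ to that of $w_2$.
- *Truncation.* The projection for $\psi=w_1-t$, with $t>0$, replaces $w_1$ by $\min\{w_1,t\}$.

The next operation is the one that requires A3.

**Lemma 3.3.** *For every compact interval $J\subset(0,\infty)$ there is a positive $C^1$ function $\kappa$ on $J$ with the following property. Suppose that two registers of an attainable configuration have energies $E(\xi)$ and $\rho(\xi)$. Suppose that, from these values, the solutions of*

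$$\dot E=\kappa(\rho)E,\qquad\dot\rho=-\kappa(\rho)E\tag{6}$$

*keep $\rho$ in the interior of $J$ up to time $s$. Then replacing $(E,\rho)$ by its value at time $s$ preserves attainability.*

*Proof.* Fix $\rho_0\in J$. By A3 there are $t,t'>0$ with $\varphi''(t)>\varphi''(t')$ and $2\max\{\mathcal E(t),\mathcal E(t')\}<\rho_0$. For $\rho=\rho_0$ and small $E$, perform the following steps.

1. Split off from $\rho$ two registers $w_1=w_2=t$. If $t'>t$, also split off a third one with energy $2\mathcal E(t')-2\mathcal E(t)$.

2. Discharge $E$ with $\psi=w_2-w_1$. The values $\varphi'(w_1),\varphi'(w_2)$ become $\varphi'(t)\pm\tau$. Since $(\varphi^*)''(\varphi'(t))=1/\varphi''(t)$, conservation of energy gives $E=(1+o(1))\tau^2/\varphi''(t)$ as $E\to0$.

3. If $t'>t$, discharge the third register with $\psi=-w_1-w_2$. If $t'<t$, charge a new register with $\psi=w_1+w_2$, choosing $\mu>0$ so that the pair would end at $(t',t')$ for $\tau=0$. In both cases $\varphi'(w_1)$ and $\varphi'(w_2)$ shift by the same amount. They become $Y\pm\tau$, with $Y=\varphi'(t')+o(1)$.

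4. Charge a new register with $\psi=w_1-w_2$ and $\mu=0$. It receives the energy $E'=(1+o(1))\tau^2/\varphi''(t')$.

5. Merge all the other registers involved.

Use the same parameters $\mu$ for every $\rho>0$. By A2 and the implicit function theorem, the levels $t,t'$ become $C^2$ functions of $\rho$. The procedure conserves $E+\rho$, and

$$E'=(A(\rho)+o(1))E,\qquad A=\varphi''(t)/\varphi''(t'),$$

locally uniformly in $\rho$. The gain $A$ is positive and $C^1$, and $A(\rho_0)>1$.

By compactness, there are $2^l$ such procedures whose gains satisfy $\max_iA_i>1$ on $J$. Choose $n$ with $\max_iA_i^n>2^l$ on $J$. Split $E$ into $2^l$ equal parts, apply the $i$-th procedure $n$ times to the $i$-th part, and merge the parts. The gain is now $1+\kappa$, where $\kappa=2^{-l}\sum_iA_i^n-1>0$ on $J$.

Finally, let $E$ have any size. Split off $2^{-N}E$, amplify it in this way, and merge it back. This conserves $E+\rho$ and replaces $E$ by $E+2^{-N}(\kappa(\rho)+o(1))E$, uniformly as $N\to\infty$. It is a consistent Euler step for (6). Iterating and letting $N\to\infty$ proves the lemma. ∎

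We can now distribute the energy in any way that depends continuously on the initial iterate.

**Proposition 3.4.** *Consider a clean state with an injective limit map and one register $r$, of energy $\rho(\xi)$. Let $E_1,\dots,E_N:K\to(0,\infty)$ be continuous, with $\sum_iE_i<\rho$. Then the configuration with the same component $a$ and with energies $E_1,\dots,E_N$ is attainable.*

*Proof.* *Step 1: reduction to small energies.* Choose $l$ with $\rho'=(1-2^{-l})\rho>\sum_iE_i$. By halving, merging, dropping and truncating, we can turn $r$ into one register of energy $\rho'$ and $3N$ registers of constant energy $c>0$. Choose $c$ small enough that the same operations work for every energy function close to $\rho$.

Put $\Theta_1=\rho'+c$ and $\Theta_{i+1}=\Theta_i-E_i+c$, so that $\Theta_i-E_i>c$. Take $\kappa$ from Lemma 3.3 for an interval whose interior contains $[c/2,\max\rho+Nc]$. Running (6) backwards, we find a time $s$ and continuous functions $F_i:K\to(0,c/2)$ such that (6) carries $(F_i,\Theta_i-F_i)$ to $(E_i,\Theta_i-E_i)$ in time $s$.

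Suppose that, for each $i$, we can turn three of the constant registers into two with energies $F_i$ and $c-F_i$. Then we merge $c-F_1$ into $\rho'$ and amplify $F_1$ to $E_1$. We continue in the same way with $i=2,\dots,N$, and drop what remains.

*Step 2: amplifying a signal of arbitrary scale.* For $0<E\le c/2$ and $\Theta\ge c$ near $c$, put

$$\Gamma_\Theta(E)=\int_{c/2}^E\frac{dv}{v\,\kappa(\Theta-v)}.$$

Suppose that two additional registers satisfy $m-m'=\delta\chi$, where $\delta>0$ is constant and $\chi:K\to(0,1)$ is continuous. We claim that these two, together with three registers of energy $c$, can be replaced by two registers with energies $F$ and $c-F$, where

$$\kappa(c)\,\Gamma_c(F)=2\log\chi.\tag{7}$$

Let $w_1=w_2=t$ be two of the constant registers. Apply the projection for $\epsilon(m-m')-w_1+w_2$. As $\epsilon\to0$, it moves $\varphi'(w_1),\varphi'(w_2)$ to $\varphi'(t)\pm\tau$, where $\tau=(\frac12+o(1))\varphi''(t)\epsilon\delta\chi$. Charge a new register with $\psi=w_1-w_2$ and $\mu=0$, and drop $w_1,w_2,m,m'$. The new energy is

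$$E^0=(1+o(1))\eta\chi^2,\qquad\eta=\tfrac14\varphi''(t)\epsilon^2\delta^2.$$

Run (6) from $(E^0,c)$ for the time $-\Gamma_c(\eta)$. The total energy is $\Theta=c+O(\eta)$, and $\Gamma_\Theta(E)$ grows at unit speed. Since $\kappa$ is Lipschitz, $|\Gamma_\Theta-\Gamma_c|=O(\eta\log(1/\eta))$ on $[E^0,c/2]$. Moreover,

$$\Gamma_c(E^0)-\Gamma_c(\eta)\to2\log\chi/\kappa(c)<0.$$

So, for small $\epsilon$, $E$ stays below $c/2$, and its final value tends uniformly to the solution of (7). This proves the claim.

Let $\chi_i$ be the function for which (7) gives $F=F_i$. The outcome of Steps 1 and 2 depends continuously on $\rho$ and the $\chi_i$, and does not depend on $\delta$. It therefore suffices to prove the following. For every $\epsilon>0$ there is a clean $\epsilon$-extension in which $a$ and $\rho$ change by less than $\epsilon$, the residue grows by less than $\epsilon$, and there are additional registers with

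$$|(m_i-m_i')/\delta_0-\chi_i|<\epsilon\qquad(i=1,\dots,N)$$

for some constant $\delta_0>0$.

*Step 3: reading the initial iterate.* Let $\Lambda$ be the limit map. It is a homeomorphism of $K$ onto $\Lambda(K)$. Consider maxima of finitely many affine functions, each depending on $a$ and finitely many coordinates of $u$. Their differences form a vector lattice that contains the constants and separates points. By the Stone–Weierstrass theorem, there are such maxima $P_i,P_i'$ with

$$|(P_i-P_i')\circ\Lambda-\chi_i|<\epsilon/2.$$

Put $r_0=\frac12\min_Kr(\xi)$. Choose $\eta>0$ so small that every affine piece $Q$ of these maxima has two properties. First, $r+\eta Q$ has a positive coefficient at $r$. Second, $\eta|Q|\le r_0/2$ on $\Lambda(K)$ and at the points $(z,0,0)$ and $(z,0,d(\xi))$, for $z\in\Omega$ and $\xi\in K$.

Let $\delta>0$. For each of the $2N$ maxima $P$, take a fresh coordinate $m_P$ on which no piece depends, with initial value at most $\delta^2$ in modulus. With a small common weight, add the functions

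$$\delta(r-r_0+\eta Q)-m_P\qquad(Q\text{ a piece of }P).$$

For a large constant $M$, the point obtained from $\Lambda(\xi)$ by setting every $m_P=M\delta$ is feasible. By (P), we can choose $k_0$ and the weight so that two things hold. At step $k_0$ we have $|m_P|\le2\delta^2$. All iterates from that step on are within $o(1)$ of $\Lambda$, as $\delta\to0$.

The coordinate $m_P$ never decreases. It increases at a step only if the new iterate satisfies $m_P<\delta(r-r_0+\eta P)$. The limit satisfies $m_P\ge\delta(r-r_0+\eta P)$. Hence the limit values obey

$$m_P/\delta\to(r-r_0+\eta P)\circ\Lambda\ge r_0/2$$

uniformly as $\delta\to0$. For small $\delta$ we obtain a state with the additional registers $m_P$. Conditions S2 and S3 hold by the choice of $\eta$. The only positive coefficients at registers are those of the new functions at $r$. Replace $r$ by Lemma 3.1, with an error much smaller than $\delta\eta$. This gives the required clean state, with $\delta_0=\delta\eta$. ∎

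**Proposition 3.5.** *Consider a state as in Proposition 3.4. Let $a':K\to X$ and $\rho':K\to(0,\infty)$ be continuous, and suppose that on $K$*

$$[a,a']_*\subset\Omega,\qquad\Delta_\Omega(a,a')<\rho-\rho'.$$

*Then the configuration with component $a'$ and one register of energy $\rho'$ is attainable.*

*Proof.* Put $v=h'(a)-h'(a')$ and let $\epsilon>0$. Choose nonzero $\alpha_1,\dots,\alpha_n\in X^*$ and a continuous, strictly positive partition of unity $\pi_i$ on $K$, with $\sum_i\pi_i\|\alpha_i-v\|<\epsilon$. Starting from $h'(a)$, subtract $\pi_i\alpha_i/M$ for $i=1,\dots,n$, and repeat this round $M$ times. For small $\epsilon$ and large $M$, the resulting polygonal paths lie in the open set $h'(\Omega)$.

Consider a step from $y$ to $y-\tau\alpha$. By (5), it is effected by discharging, with $\psi=\langle\alpha,\cdot\rangle-\sigma_\Omega(\alpha)$, a register of energy

$$h^*(y-\tau\alpha)-h^*(y)+\tau\sigma_\Omega(\alpha).$$

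This energy is continuous on $K$, and it is positive because $\psi<0$ on $\Omega$. The sum over all steps is

$$h^*\Big(h'(a)-\sum_i\pi_i\alpha_i\Big)-h^*(h'(a))+\sum_i\pi_i\sigma_\Omega(\alpha_i)=\Delta_\Omega(a,a')+O(\epsilon).$$

For small $\epsilon$ it is less than $\rho-\rho'$. By Proposition 3.4 we can prepare all these registers, together with one of energy $\rho'$. Discharge them in order, and let $\epsilon\to0$. ∎

To repeat the construction indefinitely, we must also be able to reduce the residue.

**Lemma 3.6.** *Let $\Psi$ be a system with one register $r$ and limit map $(a,r,d)$. Suppose that S1 and S2 hold and that no coefficient at $r$ is positive. Let $\Psi'$ be a finite family of nonconstant affine functions of $a$ that satisfy S2, and let $\epsilon>0$ and $n\ge1$. Then some $\epsilon$-extension has residue less than $\epsilon$ and a limit map $\Lambda'$ with*

$$D_f\big((a,r,0),\Lambda'\big)\le e(d)+\epsilon\quad\text{on }K.\tag{8}$$

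*It adds positive multiples of the functions in $\Psi'$ and of $\pm u_j-\gamma$, for all $j\le n'$ other than the register, where $n'\ge n$ and $0<\gamma\le1/n$. If $\epsilon$ is small and $\Lambda'$ satisfies S1, the extension is a clean state.*

*Proof.* The point $(a(\xi),r(\xi),0)$ is feasible for all these functions. So (P) gives (8) when their common weight is small.

By (4), the multipliers $\nu_i$ of the old functions are bounded independently of the added ones. Thus the coordinates of $f'(\Lambda'(\xi))$ beyond $n'$ are those of an element of a fixed compact subset of $\ell^q$. For large $n'$ these tails are uniformly small, and so are the corresponding tails of $\Lambda'(\xi)$. The other coordinates of $d$ are at most $\gamma$ in modulus. A small $\gamma$ therefore makes the residue less than $\epsilon$.

When the residue is small enough, S3 follows from S2 for the functions of $\Psi\cup\Psi'$. The remaining functions depend only on $d$. ∎

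## 4 Convergence analysis

We write $x^k(\xi)=(a^k(\xi),u^k(\xi))$ for the iterates of (1) with $x^0=\xi$. Assumptions A1–A3 and $\sum1/\lambda_k=\infty$ remain in force.

**Theorem 4.1.** *Let $K\subset X\times(\ell^p\setminus\{0\})$ be nonempty and compact. Let $S_1\supset S_2\supset\cdots$ be nonempty bounded closed convex subsets of $X$, with intersection $S$. Let $(a_n,\rho_n):K\to X\times(0,\infty)$, $n\ge0$, be continuous, with $(a_0,\rho_0)(a,u)=(a,e(u))$. Suppose that, on $K$ and for every $n\ge1$,*

$$[a_{n-1},a_n]_*\subset S_n,\qquad\Delta_{S_n}(a_{n-1},a_n)<\rho_{n-1}-\rho_n.\tag{9}$$

*Then, for any numbers $\epsilon_n>0$, there are a function $g$ of the form (2) with $\arg\min g=S$, and indices $k_1<k_2<\cdots$, such that the iterates for $T=g'$ satisfy*

$$\|a^{k_n}(\xi)-a_n(\xi)\|+|e(u^{k_n}(\xi))-\rho_n(\xi)|\le\epsilon_n\qquad(\xi\in K,\ n\ge1).\tag{10}$$

The second condition in (9) is the Fejér inequality for the points of $S_n$, in strict form.

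*Proof.* *Choice of tolerances.* The set $S$ is nonempty by weak compactness. Choose $\eta_n\downarrow0$ so that the inequality in (9) holds with $\Omega_n=\{z:\operatorname{dist}(z,S_n)<\eta_n\}$ in place of $S_n$. Put $\Omega_0=\Omega_1$ and $\epsilon_0=1$.

Choose $\delta_n<\frac12\min\{\epsilon_n,\min_K\rho_n\}$ with the following property: every continuous pair $(a,\rho)$ within $\delta_n$ of $(a_n,\rho_n)$ satisfies the two conditions of Proposition 3.5 for $\Omega_{n+1}$ and the target $(a_{n+1},\rho_{n+1})$. Distances between pairs are measured as in (10).

By (8), there is $\theta_n>0$ with the following property. Suppose that Lemma 3.6 is applied, with small $\epsilon$, to a system with residue less than $\theta_n$ whose pair $(a,\mathcal E(r))$ is within $\delta_n/2$ of $(a_n,\rho_n)$. Then the new register is positive, and the new pair is at distance less than $\delta_n$ from $(a_n,\rho_n)$.

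We construct systems $\Psi_n$, each an arbitrarily small extension of the preceding one, such that:

(i) $\Psi_n$ is a clean state for $\Omega_{n+1}$ with one register, and its pair $(a,\mathcal E(r))$ is at distance less than $\delta_n$ from $(a_n,\rho_n)$;

(ii) its residue is less than $\theta_{n+1}$, and $e(d)<\epsilon_n/4$ on $K$;

(iii) the linear parts of its functions are linearly independent modulo the linear span $Z$ of $f'(K)$.

By (4), property (iii) makes $\Lambda_{\Psi_n}$ injective. Indeed, if $\xi$ and $\xi'$ have the same limit, then $f'(\xi)-f'(\xi')$ lies both in $Z$ and in the span of the linear parts.

*The first system.* Choose $n_0$ so that the coordinates beyond $n_0$ have very small norm and energy on $K$. For each $j\le n_0$ and both signs, charge one odd coordinate $r$ beyond $n_0$, using $\psi=\pm u_j$ and $\mu=0$. If $r$ started at $0$, this would annihilate $u_1,\dots,u_{n_0}$ and collect their energy in $r$.

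Approximate these charges by projections for functions $\pm u_j-\mu_ir-\gamma$, with small $\gamma>0$. Choose $r$ with a very small initial value, so that in particular $|r|\max_i\mu_i<\gamma$. Two of these functions are concordant unless they have the same $j$ and opposite signs. In that case their sum is negative on the tracks, because $r$ never decreases. So each is negative on the track of the other.

Lemma 2.2, applied with the empty initial system, gives a system that satisfies the hypotheses of Lemma 3.6 for $\Omega_0$. Its residue is less than $\theta_0$, and its pair is within $\delta_0/2$ of $(a_0,\rho_0)$. Apply Lemma 3.6 with $\Psi'$ empty. This gives (i) and (ii). Property (iii) is arranged below.

*The inductive step.* Let $n\ge1$. Proposition 3.5 extends $\Psi_{n-1}$ to a clean state for $\Omega_n$, with residue less than $\theta_n$ and pair within $\delta_n/2$ of $(a_n,\rho_n)$. By Lemma 3.1 we may assume that the index of its register exceeds $n$. Fix once and for all a dense sequence of nonzero $\alpha_i\in X^*$. Apply Lemma 3.6 with this $n$ and

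$$\Psi'=\{\langle\alpha_i,\cdot\rangle-\sigma_{\Omega_n}(\alpha_i)-1/n:\ i\le n\}.$$

Since $\Omega_{n+1}\subset\Omega_n$, we obtain (i) and (ii).

To obtain (iii), at this stage or the first one, treat the newly added functions one at a time. Let $b$ be the linear part of the current one. The span of $Z$, $b$ and the previously fixed linear parts is $\sigma$-compact. By Baire's theorem, it omits some $v\in\ell^q$ supported on the even coordinates. Replace $b$ by $b+\epsilon v$, with $\epsilon>0$ very small. Even coordinates are never registers, so by Lemma 2.1 these changes preserve (i) and (ii).

*The function $g$.* After constructing $\Psi_n$, choose $k_n>k_{n-1}$ so that its $k_n$-th iterate satisfies (10) with $\epsilon_n$ replaced by $7\epsilon_n/8$. This is possible by (i), (ii) and Lemma 2.1.

The gradient of $\psi_+^2/2$ at $x$ has norm at most $\|\psi\|^2(1+\|x\|)$. We can therefore make all later extensions so small that $\sum\|\psi\|^2<\infty$ and (10) holds for

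$$g=\tfrac12\sum_{\psi\in\bigcup_n\Psi_n}\psi_+^2 .$$

By S2, $g$ vanishes on $S$. Conversely, let $g(a,u)=0$. For $j\le n$, the functions added by Lemma 3.6 at stage $n$ give $|u_j|\le(1+\|u\|)/n$, provided the perturbations above are small enough. Hence $u=0$. They then give $\langle\alpha_i,a\rangle\le\sigma_{\Omega_n}(\alpha_i)+1/n$ for $n\ge i$. By weak compactness, $\sigma_{\Omega_n}(\alpha_i)\to\sigma_S(\alpha_i)$. Density of the $\alpha_i$ yields $a\in S$. ∎

### 4.1 Strong convergence

We first consider solution sets for which $h'(S)$ is convex. Examples are all segments when $X=\mathbb R$, balls centered at the origin when $h$ is a power of the norm, and bounded coordinate boxes when $X=\ell^p$ and $h=\frac1p\|\cdot\|^p$.

**Theorem 4.2.** *Let $S\subset X$ be nonempty, bounded, closed and convex, with $h'(S)$ convex. Let $K\subset S\times(\ell^p\setminus\{0\})$ be nonempty and compact. For a map $R:K\to S$, the following are equivalent.*

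*a) There is a maximal monotone $T$ with $T^{-1}(0)=S$ such that $x^k(\xi)\to R(\xi)$ strongly for every $\xi\in K$.*

*b) Statement a) holds with $T=g'$ for some $g$ of the form (2).*

*c) $R$ is continuous, and $\inf_{z\in S}\,[D_f(z,\xi)-D_f(z,R(\xi))]>0$ for every $\xi\in K$.*

*Proof.* Clearly b) implies a). Assume a). By (3), the infimum in c) is at least $D_f(x^1(\xi),\xi)$. This is positive because $\xi$ is not a zero. Also,

$$D_f(R(\xi),R(\xi'))\le D_f(R(\xi),x^k(\xi'))\qquad\text{for all }k.$$

Letting first $\xi'\to\xi$ and then $k\to\infty$ shows that $R$ is continuous.

Assume c). The infimum equals $\rho_0-\Delta_S(a_0,R)$. This function is continuous, so it exceeds some $c>0$ on $K$. Apply Theorem 4.1 with $S_n=S$, $a_n=R$, $\rho_n=2^{-n}c$ for $n\ge1$, and $\epsilon_n\to0$. The dual segments lie in $S$ because $h'(S)$ is convex. We get $D_f(R(\xi),x^{k_n}(\xi))\to0$. By (3), the whole sequence converges. ∎

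Far from the solution set, every continuous map occurs, and no condition on $h'(S)$ is needed.

**Corollary 4.3.** *Let $S\subset X$ be nonempty, bounded, closed and convex, and let $C\subset X$ be bounded. There is $M>0$ such that statement b) of Theorem 4.2 holds for every nonempty compact $K\subset C\times\{\|u\|\ge M\}$ and every continuous $R:K\to S$.*

*Proof.* Let $S_1$ be a closed ball containing all dual segments between points of $C\cup S$. The function $\Delta_{S_1}$ is bounded on $C\times S$. Choose $M$ so that $\|u\|\ge M$ implies $e(u)>1+\sup_{C\times S}\Delta_{S_1}$. Argue as above, with $c=1$ and $S_n=S$ for $n\ge2$. ∎

**Remark 4.4.** Assumption A3 cannot be removed. Suppose that $\varphi''$ is constant on $(0,t)$. Then A1 forces $p=2$. Take $X=\mathbb R$, $h=\varphi$ and $0\in S$. If $D_f(0,\xi)<\mathcal E(t)$, then (3) keeps every coordinate of every iterate in $(-t,t)$, where $\varphi'$ is linear. On such initial iterates the method is the classical one, and its limit is nonexpansive. In contrast, c) allows maps that are not Lipschitz.

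### 4.2 The case of weak convergence

Here $X=\mathbb R$ and $S=[z_1,z_2]$ with $z_1<z_2$. We characterize the weak limit together with the limit of $e(u^k)$. The latter vanishes exactly when the convergence is strong.

**Theorem 4.5.** *Let $K\subset S\times(\ell^p\setminus\{0\})$ be nonempty and compact. For maps $R:K\to S$ and $\rho:K\to[0,\infty)$, the following are equivalent.*

*a) There is a maximal monotone $T$ with $T^{-1}(0)=S$ such that, for every $\xi\in K$, $x^k(\xi)\to R(\xi)$ weakly and $e(u^k(\xi))\to\rho(\xi)$.*

*b) Statement a) holds with $T=g'$ for some $g$ of the form (2).*

*c) For $i=1,2$, the function $U_i=D_h(z_i,R)+\rho$ is upper semicontinuous, and $U_i(\xi)<D_f(z_i,\xi)$ on $K$.*

*Proof.* Clearly b) implies a). Under a), $U_i$ is the limit of the nonincreasing sequence of continuous functions $D_f(z_i,x^k(\cdot))$, and the first decrease is strict. This gives c).

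Assume c). By compactness and semicontinuity, there are continuous functions $U_i^n$ that decrease strictly to $U_i$, with $U_i^0=D_f(z_i,\cdot)$. The function

$$a\mapsto D_h(z_1,a)-D_h(z_2,a)$$

is an increasing homeomorphism of $\mathbb R$. It maps $S$ onto $I=[-D_h(z_2,z_1),D_h(z_1,z_2)]$. In particular, $U_1-U_2$ and $U_1^0-U_2^0$ take values in $I$. Replace $(U_1^n,U_2^n)$ by

$$\big(\min\{U_1^n,\,U_2^n+D_h(z_1,z_2)\},\ \min\{U_2^n,\,U_1^n+D_h(z_2,z_1)\}\big).$$

This preserves the stated properties and puts $U_1^n-U_2^n$ in $I$. So there are continuous $a_n:K\to S$ and $\rho_n:K\to\mathbb R$ with $U_i^n=D_h(z_i,a_n)+\rho_n$ for $i=1,2$.

Differences of Bregman distances are affine in the first argument, so inequalities at $z_1$ and $z_2$ extend to all of $S$. This gives (9) with $S_n=S$. It also gives $D_h(z,a_n)+\rho_n>D_h(z,R)+\rho\ge0$ for all $z\in S$. Taking $z=a_n$ shows that $\rho_n>0$.

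Apply Theorem 4.1 with $\epsilon_n\to0$. By (3) and (10), $D_f(z_i,x^k)\to U_i$ for $i=1,2$. Hence $a^k\to R$ and $e(u^k)\to\rho$. The values $g(x^k)$ are nonincreasing, and (3) gives $\sum\lambda_k^{-1}g(x^{k+1})<\infty$. So $g(x^k)\to0$, and every weak cluster point of the bounded sequence $\{x^k\}$ lies in $S$. Thus $u^k\to0$ weakly. ∎

**Corollary 4.6.** *Let $K\subset S\times(\ell^p\setminus\{0\})$ be nonempty and compact.*

*a) Suppose that $a=z_1$ and $e(u)>(z_2-z_1)(h'(z_2)-h'(z_1))$ for all $(a,u)\in K$. Then every upper semicontinuous $R:K\to S$ is the weak limit of (1) for some $g$ of the form (2) with $\arg\min g=S$.*

*b) For every $G_\delta$ set $Q\subset K$ there is such a $g$ for which (1) converges weakly to a solution from every point of $K$, and strongly exactly from the points of $Q$. Conversely, for any maximal monotone $T$ with zeroes, the points of $K$ from which (1) converges strongly to a zero form a $G_\delta$ set.*

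*Proof.* For a), take $\rho=D_h(z_2,z_1)-D_h(z_2,R)\ge0$. Then $U_2=D_h(z_2,z_1)$ and $U_1=(z_2-z_1)(h'(R)-h'(z_1))$. So condition c) of Theorem 4.5 holds.

For b), write $K\setminus Q=\bigcup_{n\ge1}F_n$ with $F_n$ closed. Take $R(a,u)=a$ and $\rho=c\sum_n2^{-n}\mathbf 1_{F_n}$, where $0<c<\min_Ke(u)$. Then $\rho$ is upper semicontinuous and vanishes exactly on $Q$, and Theorem 4.5 applies.

For the converse, (3) shows that once an iterate is close to a zero, all later iterates are close to that zero. So the iterates converge strongly to a zero if and only if $\inf_k\operatorname{dist}(x^k(\xi),T^{-1}(0))=0$. Since each $x^k$ is continuous, this is a $G_\delta$ condition on $\xi$. ∎
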